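\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}[2]{\mathbb{N}_{[#1,#2]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\conv}{convh}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\re}{Re}

\title{Periodically Contractive Terminal Sets for LPV Systems:\\
Exponential Savings in Facets and Their Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodically contractive polytopes have been proposed as terminal sets in tube-based MPC of LPV systems, because they can be simpler than ordinary contractive polytopes.
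This paper studies how much simpler they can be.
A period $M$ saves at most a factor $M$ in vertices, but we show that it can save exponentially many facets.
For every $M\geq2$ we construct systems of arbitrarily large order $n$, with one input and one scheduling variable, which have an $M$-periodic contractive sequence of simplices.
Every polytope in a controlled invariant sequence of any shorter period, with the origin in its interior, has $2^{\Omega(n)}$ facets.
We then determine the order of the largest saving for period two, in each fixed dimension $n\geq5$, when the scheduling polytope is unrestricted.
If the periodic sets have at most $r$ vertices and $r$ facets, the simplest ordinary contractive polytope has $\Theta(r^{\lfloor n/2\rfloor})$ facets in the worst case, which is the order in McMullen's Upper Bound Theorem.
In both constructions the contraction factor is close to one.
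\end{abstract}

% ======================================================================
\section{Introduction}

Consider a \emph{linear parameter-varying} (LPV) system $x(k+1)=A(\theta(k))x(k)+Bu(k)$, whose scheduling variable $\theta$ is known at the present time but not in advance.
\emph{Tube model predictive control} (TMPC) handles the unknown future by enclosing all possible trajectories in a sequence of sets \cite{Langson,Fleming}.
These sets are usually derived from a controlled contractive polytope, which also serves as the terminal set.
The numbers of vertices and facets of this polytope therefore govern the size of the on-line problem.
This remains so in more recent parameterizations \cite{HLT20,VMH}.

Hanema, Lazar and T\'oth \cite{HLT} showed that the terminal set need not contract at every step.
It can be replaced by a sequence of $M$ polytopes, each of which can be steered into the next, with contraction only at the end of the period.
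Such finite-step conditions had been used in reference governors \cite{GK}, in min-max MPC with ellipsoids \cite{LK}, and in nominal MPC \cite{LS}, and they also underlie the periodic scenario trees of \cite{PST}.
The motivation in \cite{HLT} is that periodic sets can be simpler than ordinary contractive ones.
The evidence given there is a planar example, in which polygons with four to six vertices replace a maximal contractive set with eight.
This leaves open how large the saving can be, particularly against the \emph{simplest} contractive polytope, which need not be the maximal one.

There is a good reason to expect a modest answer.
A finite-step contractive set can be converted into an ordinary one by combining scaled copies of the sets in its period; see \cite{ADL,AL} for constructions of this kind.
The convex hull has at most $M$ times as many vertices.
For systems without inputs, the intersection works as well, and it has at most $M$ times as many facets.
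With inputs, however, the intersection argument fails, since different sets may call for different control actions at the same state.

Existing lower bounds do not settle what happens then.
Ahmadi and Jungers \cite{AJ} show that stable switched systems can require arbitrarily many facets.
Their systems have no inputs, so a period can save at most the factor $M$.
In polytope theory, the convex hull and the Minkowski sum of two polytopes are known to have many facets in the worst case, both in terms of the vertices \cite{KT} and in terms of the facets \cite{CDF} of the two.
These results concern one prescribed set.
A control designer may choose any invariant set, however small or thin, and a lower bound has to exclude them all.
To our knowledge, no superpolynomial separation between periodic and ordinary controlled contractive polytopes has been given.

This paper makes two contributions.
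The first is an explicit family of systems, with one input and one scheduling variable, for which simplices suffice at period $M$ while all shorter periods require exponentially many facets (Theorem~\ref{thm:sep}).
For these systems the \emph{linear program} (LP) of \cite{HLT} has quadratically many inequalities in the state dimension at period $M$, and exponentially many at every shorter period.
The second is the exact order of the largest saving at period two, for each fixed state dimension $n\geq5$ and unrestricted scheduling polytope (Theorem~\ref{thm:sharp}).
It shows that the convex hull construction is optimal in the worst case, up to a constant depending on $n$.
Both families have contraction factors close to one.
The bounds count facets, so they do not apply to implicit descriptions with auxiliary variables, such as those in \cite{ALOT}.

Section~\ref{sec:prelim} fixes the setting and records the upper bounds.
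The exponential separation is presented in Section~\ref{sec:sep}, and the sharp bound in Section~\ref{sec:sharp}.
Section~\ref{sec:example} evaluates the resulting LP sizes.
All proofs are collected in the Appendix.

% ======================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

We write $\N{a}{b}$ for the integers from $a$ to $b$, $e_l$ for the standard basis vectors, $\one$ for the all-ones vector, and $\im$ for the imaginary unit.
A \emph{PC-polytope} is a polytope $S$ with the origin in its interior.
Its gauge function is $\psi_S(x)=\min\{\gamma\geq0\mid x\in\gamma S\}$.
Its polar $S^\circ$ is the set of linear functionals that are at most $1$ on $S$; the vertices of $S^\circ$ correspond to the facets of $S$.
The numbers of vertices and facets of a polytope are denoted by $t(S)$ and $r(S)$.

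The convex hull of polytopes lying in affinely independent affine subspaces is their \emph{join}.
Both $t$ and $r$ are additive under joins, where a point is counted as having one facet \cite{Ziegler}.
The Upper Bound Theorem \cite{McMullen} implies that every $n$-dimensional polytope satisfies
\begin{equation}\label{eq:ubt}
  r(S)\leq 2\binom{t(S)}{\lfloor n/2\rfloor}.
\end{equation}

\subsection{Problem setup}

As in \cite{HLT}, the system is
\begin{equation}\label{eq:sys}
  x(k+1)=A(\theta(k))x(k)+Bu(k),\qquad x(k)\in\mathbb{X}\subset\R^n,\quad u(k)\in\mathbb{U},\quad\theta(k)\in\Theta.
\end{equation}
Here $A(\cdot)$ is affine, $\Theta$ is a polytope with $q$ vertices, and $\mathbb{X},\mathbb{U}$ are PC-polytopes.
The input may depend on the current values of $x$ and $\theta$.

\begin{defn}\label{def:seq}
Let $M\geq1$ and $\lambda\in(0,1]$.
PC-polytopes $S_0,\dots,S_{M-1}\subseteq\mathbb{X}$ form an \emph{$(M,\lambda)$-sequence} if, with $S_M:=\lambda S_0$,
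\[
  \forall i\in\N{0}{M-1},\ \forall(x,\theta)\in S_i\times\Theta,\ \exists u\in\mathbb{U}:\quad A(\theta)x+Bu\in S_{i+1}.
\]
The sequence is \emph{contractive} if $\lambda<1$.
For $M=1$ we call $S_0$ a controlled contractive polytope if $\lambda<1$, and a controlled invariant polytope if $\lambda=1$.
\end{defn}

By convexity, it suffices to check the condition at the vertices of $S_i$ and $\Theta$.
Interpolating the vertex inputs over triangulations of $\partial S_i$ and $\Theta$, and extending homogeneously in $x$, gives the continuous and positively homogeneous control laws required in \cite{HLT}.
Every $(M,\lambda)$-sequence is an $(M,1)$-sequence, so we state lower bounds for $\lambda=1$.

The constraint sets play no role in our results and can be arbitrary.
The lower bounds do not use them, and any sequence that works without constraints satisfies them after multiplication by a small positive number.
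We leave this last scaling implicit.

\subsection{Removing the period}

The next proposition records what the standard hull and intersection constructions give in this setting.

\begin{prop}\label{prop:upper}
Let $S_0,\dots,S_{M-1}$ be a contractive $(M,\lambda)$-sequence, and let $\bar t=\sum_i t(S_i)$.
\begin{enumerate}[(i)]
  \item There is a controlled contractive polytope with at most $\bar t$ vertices, and hence with at most $2\binom{\bar t}{\lfloor n/2\rfloor}$ facets.
  \item If one linear law $u=F(\theta)x$ realizes all the inclusions, in particular if $B=0$, there is a controlled contractive polytope with at most $\sum_i r(S_i)$ facets.
  \item For every $M$, the vertex bound in (i) and the facet bound in (ii) are attained by a planar system.
\end{enumerate}
\end{prop}

A saving of more than a factor $M$ can thus only concern facets, and it has to make essential use of the input.

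% ======================================================================
\section{Exponential separation between periods}\label{sec:sep}

The construction starts from a familiar observation.
The set $\{z\in\R^p\mid\sum_l|z_l|\leq1\}$ has $2^p$ facets, but it is the projection of the simplex $\{(z,h)\mid|z_l|\leq h_l,\ \sum_lh_l=1\}$.
We give $z$ dynamics that force every invariant set to have approximately this projection.
The auxiliary vector $h$ is made part of the state, and it rotates with period $M$.
An $M$-periodic sequence can follow the rotation.
At a shorter period, convexity averages $h$ out, and the facets of the projection reappear.

Fix integers $p\geq3$, $m\geq2$ and $M\geq2$.
For an integer $j\geq2$, put
\[
  (\F_j,d_j)=\begin{cases}(\R,1),&j=2,\\(\mathbb{C},2),&j\geq3.\end{cases}
\]
Let $\omega=\exp(2\pi\im/m)\in\F_m$ and $\zeta=\exp(2\pi\im/M)\in\F_M$.
The state is $x=(z,h)\in\F_m^p\times\F_M^p$, regarded as a real vector of dimension $n=(d_m+d_M)p$.
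Define
\[
  Cz=(z_p,z_1,\dots,z_{p-1}),\qquad Tz=\bigl(\omega(z_1+z_2),0,z_3,\dots,z_p\bigr).
\]
Choose $\beta\in\F_M$ such that $\re(\zeta^{-i}\beta)\neq0$ for all integers $i$.
The system has $\Theta=[0,1]$, one real input, and
\begin{equation}\label{eq:sys1}
  A(0)(z,h)=\rho\,(Cz,\zeta Ch),\qquad A(1)(z,h)=\rho\,(Tz,\zeta h),\qquad B=\bigl(0,\beta(e_1-e_2)\bigr),
\end{equation}
where
\begin{equation}\label{eq:rho}
  1-\frac{1}{2Lpm^2}\leq\rho<1,\qquad L=(m+2)p+M^2.
\end{equation}
We call a step with $\theta=0$ a \emph{shift}, and a step with $\theta=1$ a \emph{merge}.

Let $R(z,h)=(z,\zeta h)$, and let $P$ be the convex hull of the points
\begin{equation}\label{eq:P}
  (\omega^je_l,\ e_l),\quad j\in\N{1}{m},\ l\in\N{1}{p},
  \qquad\text{and}\qquad
  \bigl(0,\ -\tfrac1p\one+\im\Lambda v\bigr),\quad v\in\{e_1,\dots,e_p,-\one\}.
\end{equation}
Here $\Lambda=0$ if $M=2$, and $\Lambda>0$ otherwise.

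\begin{lem}\label{lem:periodic}
The set $P$ is a PC-polytope with at most $(m+1)p+1$ vertices and as many facets, and it is a simplex if $m=2$.
For every $\mu\in(\rho,1)$, the number $\Lambda$ can be chosen such that $S_i=\mu^iR^iP$, $i\in\N{0}{M-1}$, is an $(M,\mu^M)$-sequence for \eqref{eq:sys1}.
\end{lem}

To treat shorter periods, we associate with a PC-polytope $S$ the set
\[
  Y(S)=\bigl\{y\in\F_m^{p-2}\ \big|\ \exists c\in\F_M:\ \bigl((0,0,y),\ c(e_1-e_2)\bigr)\in S\bigr\}.
\]
It arises from a section of $S$ by eliminating only $d_M$ real variables, so it cannot have many more facets than $S$.
The following lemma confines its shape.

\begin{lem}\label{lem:sandwich}
Let $S$ be a member of an $(M',1)$-sequence for \eqref{eq:sys1}, with $M'<M$.
There is a nonzero $c\in\F_m$ such that $Y=cY(S)$ has the following properties:
\begin{enumerate}[(i)]
  \item $\bigl|\sum_l\omega^{j_l}y_l\bigr|\leq\rho^{-L}$ for all $y\in Y$ and all integers $j_1,\dots,j_{p-2}$;
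  \item $\rho^L\omega^je_l\in Y$ for all integers $j$ and all $l\in\N{1}{p-2}$.
\end{enumerate}
\end{lem}

Counting the facets of such a set gives the first main result.

\begin{thm}\label{thm:sep}
Let $p\geq3$ and $m,M\geq2$.
The system \eqref{eq:sys1}--\eqref{eq:rho} has a contractive sequence of period $M$ whose members have at most $(m+1)p+1$ vertices and facets.
Every member $S$ of every $(M',1)$-sequence with $M'<M$ satisfies
\[
  r(S)\geq\Bigl(\frac{m}{d_m}\Bigr)^{(p-2)/(d_M+1)}.
\]
\end{thm}

The choice $m=2$ yields the next statement directly.

\begin{cor}\label{cor:simplex}
For every even $n\geq6$, there is a system of order $n$ with one input and $q=2$ that has a contractive pair of simplices, while every controlled invariant PC-polytope has at least $2^{n/4-1}$ facets.
For every $M\geq3$ and every $n\geq9$ divisible by three, there is a system of order $n$ with one input and $q=2$ that has a contractive sequence of $M$ simplices, while at every shorter period each set has at least $2^{(n-6)/9}$ facets.
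\end{cor}

For fixed $M$, Proposition~\ref{prop:upper} turns $M$ simplices into one contractive polytope with $2^{O(n)}$ facets.
The corollary is therefore optimal up to the constant in the exponent.
Moreover, its state dimension does not depend on $M$.
Hence, any fixed cap on the period in an off-line search can cost exponentially many facets.

% ======================================================================
\section{The largest saving in fixed dimension}\label{sec:sharp}

Consider all systems \eqref{eq:sys} of order $n$, with any number of inputs and any scheduling polytope, that have a contractive sequence of period two whose members have at most $r$ vertices and $r$ facets.
Let $\Phi_n(r)$ be the maximum, over these systems, of the least number of facets of a controlled contractive polytope.
Proposition~\ref{prop:upper} gives $\Phi_n(r)=O(r^{\lfloor n/2\rfloor})$, whereas Theorem~\ref{thm:sep} gives an exponent of about $n/6$.
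In this section we close the gap.

The first ingredient is geometric.
Let $w$ be a nonzero linear functional on $\R^D$, and let $K$ be a $(D-1)$-dimensional polytope in the hyperplane $\{w=1\}$.
The linear functionals $f$ with $|f|\leq1$ on $K$ form a polytope $I(K)$.
Let $\mathcal{F}(K)$ be the set of vertices of $I(K)$ other than $\pm w$.
They correspond to the facets of $\conv\{K\cup-K\}$ other than $\pm K$.

\begin{lem}\label{lem:K}
For every $D\geq3$ there is a constant $c_D$ such that, for every $m\geq2$, some such polytope $K$ satisfies
\[
  t(K)\leq c_Dm,\qquad r(K)\leq c_Dm,\qquad|\mathcal{F}(K)|\geq m^{\lfloor D/2\rfloor}.
\]
\end{lem}

For two polytopes in parallel hyperplanes, this order of growth is attained in \cite{KT} with neighborly polytopes, which themselves have many facets in high dimension.
Here the vertices and the facets must both be few.
Our proof combines two classical devices: building blocks resembling joins of polygons, which have many faces but few vertices and facets (compare \cite{ABS}), and connected sums \cite{RG}.

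The second ingredient is a system that forces all these facets.
Fix $K$ and $m\geq2$, and let the state be $x=(y,s)\in\R^D\times\R^2$.
Points and functionals of either factor are extended by zero to the product.
Choose $b$ in the relative interior of $K$.
Each $f\in\mathcal{F}(K)$ is nonconstant on $K$, so
\[
  \gamma:=\max_{f\in\mathcal{F}(K)}|f(b)|<1.
\]
For a small $\eta>0$, put
\[
  s_j=\bigl(1-\tfrac jm,\ \tfrac jm\bigr)+\eta\,\tfrac jm\bigl(1-\tfrac jm\bigr)(1,1),\quad j\in\N{0}{m},
  \qquad b'=\tfrac{1+\gamma}{4}(1,1).
\]
For $j\in\N{1}{m}$, let $\ell_j$ be the linear functional on $\R^2$ with $\ell_j(s_{j-1})=\ell_j(s_j)=1$.
The points $s_j$ lie on a strictly convex arc, so no two $\ell_j$ are proportional.
As $\eta\to0$, every $\ell_j$ tends to the sum of the coordinates.
We fix $\eta$ such that all $\ell_j$ have positive coefficients and
\begin{equation}\label{eq:between}
  \gamma<\ell_j(b')<1.
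\end{equation}
Define
\begin{align*}
  G&=\conv\bigl\{\{0\}\cup K\cup\{s_0,\dots,s_m\}\bigr\}\\
   &=\bigl\{(y,s)\ \big|\ y\in\cone K,\ s\geq0,\ w(y)+\ell_j(s)\leq1\ \text{for all }j\in\N{1}{m}\bigr\}.
\end{align*}
It has at most $t(K)+m+2$ vertices and $r(K)+m+2$ facets.
The system has order $n=D+2$ and a single input:
\begin{equation}\label{eq:sys2}
  \Theta=\{\theta\in\R^{n\times n}\mid\theta G\subseteq G\},\qquad A(\theta)=-\rho\,\theta,\qquad B=(b,b').
\end{equation}
The set $\Theta$ is a polytope given by $t(G)r(G)$ inequalities.
Unlike in Section~\ref{sec:sep}, its number of vertices is not kept small.

Without input, the system maps $G$ into $-G$ and back.
The origin is a vertex of $G$, however, so this pair does not satisfy Definition~\ref{def:seq}.
The input allows us to move the origin into the interior without adding facets.

\begin{lem}\label{lem:pair}
For every $\rho\in(0,1)$ there are a translate $G'$ of $G$ and a number $\mu\in(0,1)$ such that $G',-\mu G'$ is a $(2,\mu^2)$-sequence for \eqref{eq:sys2}.
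\end{lem}

A single invariant set, in contrast, has to accommodate both signs.

\begin{prop}\label{prop:forced}
There is $\rho_0<1$, depending on the data above, such that for $\rho\in(\rho_0,1)$ every controlled invariant PC-polytope of \eqref{eq:sys2} has at least $m\,|\mathcal{F}(K)|$ facets.
\end{prop}

We can now state the second main result.

\begin{thm}\label{thm:sharp}
For every $n\geq5$ there is $a_n>0$ such that, for all sufficiently large $r$,
\[
  a_n\,r^{\lfloor n/2\rfloor}\ \leq\ \Phi_n(r)\ \leq\ 2\binom{2r}{\lfloor n/2\rfloor}.
\]
The lower bound is attained by single-input systems, and for these it holds for all controlled invariant PC-polytopes, whether contractive or not.
\end{thm}

For $n\leq3$ the upper bound is at most linear in $r$.
Thus, $n=4$ is the only dimension in which we do not know whether period two can save more than a constant factor.

% ======================================================================
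\section{Numerical example}\label{sec:example}

Take $m=M=2$ and $\beta=1$ in \eqref{eq:sys1}.
Then $n=2p$, and
\[
  A(0)=\rho\begin{bmatrix}C&0\\0&-C\end{bmatrix},\quad
  A(1)=\rho\begin{bmatrix}T&0\\0&-I\end{bmatrix},\quad
  B=\begin{bmatrix}0\\e_1-e_2\end{bmatrix},\quad
  \rho=1-\frac{1}{8n(n+2)}.
\]
The simplex $P$ has the vertices $(\pm e_l,e_l)$ and $(0,-\one/p)$.
A nonzero input is needed only at the two vertices $(\pm e_2,e_2)$, and only at $\theta=1$.
The system is stable without control, so the input serves only to keep the sets simple.

Let $\mathbb{X}$ be a box and $\mathbb{U}$ an interval, and take the prediction horizon $N=8$ used in \cite{HLT}.
If each set has $t$ vertices and $r$ facets, the formula in \cite[Section~4]{HLT} for the number of inequalities in the on-line LP becomes
\[
  n_{\mathrm{ineq}}=1+t\,(18r+52n+68).
\]
At period two we have $t=r=n+1$.
At period one, every possible terminal set has $t\geq n+1$ and $r\geq2^{n/4-1}$.
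Table~\ref{tab:size} evaluates these expressions; no simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{r|rr|rr}
 &\multicolumn{2}{c|}{period two}&\multicolumn{2}{c}{period one (lower bounds)}\\
 $n$&facets&$n_{\mathrm{ineq}}$&facets&$n_{\mathrm{ineq}}$\\\hline
 40&41&$118\,327$&$2^{9}$&$3.7\cdot10^{5}$\\
 60&61&$261\,447$&$2^{14}$&$1.7\cdot10^{7}$\\
 100&101&$715\,687$&$2^{24}$&$3.0\cdot10^{10}$\\
 200&201&$2\,831\,287$&$2^{49}$&$2.0\cdot10^{18}$
\end{tabular}
\caption{Size of the terminal sets and of the on-line LP of \cite{HLT}.\label{tab:size}}
\end{table}

The gap depends on the use of half-space representations.
As noted in \cite{HLT}, the LP can also be written without them.
If inclusions are enforced by convex multipliers on $t$ vertices, one stage needs $qt^2$ multipliers.
By Proposition~\ref{prop:upper}, removing the period increases this count by a factor of at most $M^2$.

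% ======================================================================
\section{Conclusion}

A period $M$ saves at most a factor $M$ in the vertices of a contractive terminal set, but it can save exponentially many facets over every shorter period.
One input and one scheduling variable suffice for this.
For period two, fixed $n\geq5$ and unrestricted scheduling polytopes, the worst case has the order given by the Upper Bound Theorem.
The sharp exponent for a bounded number of scheduling vertices, the case $n=4$, and the largest saving when the contraction factor stays away from one remain open.

% ======================================================================
\section*{Appendix. Proofs}

\paragraph*{Proof of Proposition~\ref{prop:upper}.}
Let $\mu=\lambda^{1/M}$ and $\tilde S_i=\mu^{M-1-i}S_i$ for $i\in\N{0}{M-1}$.
By scaling the inputs, each $\tilde S_i$ can be steered into $\mu\tilde S_{i+1}$ with inputs in $\mathbb{U}$, where indices are taken modulo $M$.
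Convex combinations of states and inputs show that $S=\conv\{\bigcup_i\tilde S_i\}\subseteq\mathbb{X}$ can be steered into $\mu S$.
Together with \eqref{eq:ubt}, this gives (i).
Under the hypothesis of (ii), the same input serves for all $i$, so $S'=\bigcap_i\tilde S_i$ is mapped into $\mu S'$.

For (iii), let $t\geq3$, let $U$ be the planar rotation by $2\pi/(Mt)$, and take $A=\rho U$ and $B=0$.
If $\Pi$ is a regular $t$-gon centered at the origin, the sets $\rho^iU^i\Pi$ form an $(M,\rho^M)$-sequence.
Suppose that invariant polygons with fewer than $Mt$ vertices exist along a sequence $\rho\to1$.
Scale them so that their largest Euclidean norm is one.
A subsequence converges to a set $S$ with $US\subseteq S$ that is the convex hull of fewer than $Mt$ points.
The orbit of a point of largest norm in $S$ consists of $Mt$ extreme points of $S$, which is a contradiction.
So for $\rho$ close to one, $Mt$ vertices and $Mt$ edges are needed.
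\qed

\paragraph*{Proof of Lemma~\ref{lem:periodic}.}
The points \eqref{eq:P} form $p$ regular $m$-gons (segments if $m=2$) and one $p$-simplex (a point if $M=2$).
On these pieces, $\re h$ takes the affinely independent values $e_1,\dots,e_p,-\one/p$.
Their direction spaces form a direct sum decomposition of $\{\re h=0\}$.
Hence $P$ is their join and has dimension $n$.
The counts follow, and for $m=2$ the set $P$ is a join of simplices and so a simplex.
The first group of points in \eqref{eq:P} has mean $(0,\one/p)$ and the second has mean $(0,-\one/p)$.
The origin is thus a strictly positive convex combination of all vertices, and $0\in\inter P$.

Let $x=(z,h)$ be a vertex of $P$ and $\theta\in\{0,1\}$.
Then
\[
  A(\theta)R^ix+Bu=R^{i+1}\bigl(\rho\tilde x+uR^{-(i+1)}B\bigr),
\]
with $\tilde x=(Cz,Ch)$ for a shift and $\tilde x=(Tz,h)$ for a merge.
The point $\tilde x$ is again a vertex of $P$, and we take $u=0$, unless a merge is applied to $x=(\omega^je_2,e_2)$.
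In that case we take $u=\rho/\re(\zeta^{-(i+1)}\beta)$ and obtain
\[
  \rho\tilde x+uR^{-(i+1)}B=\rho\,(\omega^{j+1}e_1,e_1)+\bigl(0,\im\tau_i(e_1-e_2)\bigr),
\]
where $\tau_i\in\R$ does not depend on $\Lambda$.
The first term has gauge $\rho$.
The second vanishes if $M=2$.
If $M\geq3$, its gauge is proportional to $1/\Lambda$, because changing $\Lambda$ only rescales the imaginary part of $h$ in $P$.
For large $\Lambda$ the sum therefore lies in $\mu P$.
Thus $R^iP$ can be steered into $\mu R^{i+1}P$, and $R^M=I$ completes the proof.
\qed

\paragraph*{Proof of Lemma~\ref{lem:sandwich}.}
Let $S_0,\dots,S_{M'-1}$ be the sequence, and let $W$ be the union of its members.
From any point of any $S_i$, and along any scheduling sequence, suitable inputs keep the state in $S_{i+1},S_{i+2},\dots$, with indices modulo $M'$.
The evolution of $z$ depends on neither $h$ nor $u$.
Multiplying the $z$-component of all sets by a nonzero element of $\F_m$ preserves these properties.
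We may therefore assume that
\begin{equation}\label{eq:norm}
  \max_{(z,h)\in W}|z_1+z_2|=1.
\end{equation}

Consider the following scheduling sequence.
Apply between $1$ and $m$ merges.
Then, $p-2$ times, apply one shift followed by between $1$ and $m$ merges.
Each shift moves the accumulated sum to position two and brings the next of $z_p,z_{p-1},\dots,z_3$ to position one.
The subsequent merges add these two entries and multiply the sum by any desired power of $\omega$.
Hence, for any integers $j_2,\dots,j_p$, there is such a sequence, of length $k\leq L_0:=(p-1)(m+1)$, that maps $z$ to
\begin{equation}\label{eq:collect}
  \rho^k\Bigl(\omega^{j_2}(z_1+z_2)+\sum_{l=3}^p\omega^{j_l}z_l\Bigr)e_1.
\end{equation}
By \eqref{eq:norm}, the expression in parentheses has modulus at most $\rho^{-L_0}\leq\rho^{-L}$ on $W$.
This proves (i).

For (ii), start from a point that attains \eqref{eq:norm}, and take $j_2=0$.
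Since $\sum_{j=1}^m\omega^j=0$, we can choose each $j_l$, $l\geq3$, such that $\re\bigl(\overline{(z_1+z_2)}\,\omega^{j_l}z_l\bigr)\geq0$.
By \eqref{eq:collect}, $W$ contains a point with $z=\xi e_1$ and $|\xi|\geq\rho^{L_0}$.
After multiplying $z$ by a scalar of modulus one, which affects neither \eqref{eq:norm} nor (i), we have $\xi>0$.

Fix $j\in\N{1}{m}$ and $l\in\N{3}{p}$.
Apply $j$ merges and then $l-1$ shifts.
Further merges now only multiply $z$ by $\rho$, and fewer than $M'$ of them bring the state into the given member $S$.
We obtain a point
\[
  (z^0,h^0)\in S,\qquad z^0=\rho^k\xi\omega^je_l,\qquad k\leq m+p-1+M'.
\]
Continue with merges, and let $(z^a,h^a)\in S$ be the state after $aM'$ of them, for $a\in\N{0}{M-1}$.
Whichever inputs are used,
\[
  z^a=\rho^{aM'}z^0,\qquad h^a\in(\rho\zeta)^{aM'}h^0+\F_M(e_1-e_2).
\]
The set $S$ is convex and contains the origin, so it contains
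\[
  \frac1M\sum_{a=0}^{M-1}\rho^{(M-1-a)M'}(z^a,h^a).
\]
Since $0<M'<M$, we have $\sum_a\zeta^{aM'}=0$.
The $h$-component of this point therefore lies in $\F_M(e_1-e_2)$.
Its $z$-component is $\rho^{k+(M-1)M'}\xi\,\omega^je_l$.
The positive coefficient is at least $\rho^L$, because $L_0+m+p-1+MM'\leq L$.
Scaling the point toward the origin proves (ii).
\qed

\paragraph*{Proof of Theorem~\ref{thm:sep}.}
The first claim is Lemma~\ref{lem:periodic}.
For the second, let $Y$ be the PC-polytope of Lemma~\ref{lem:sandwich}.
For $J=(j_1,\dots,j_{p-2})\in\N{1}{m}^{p-2}$, put
\[
  y_J=\frac{1}{p-2}\sum_l\omega^{j_l}e_l.
\]
Property (i), with exponents $-j_l$, gives $\psi_Y(y_J)\geq\rho^L$.
So some vertex $f$ of $Y^\circ$ satisfies $f(y_J)\geq\rho^L$, and we assign $J$ to this $f$.

Put $a_{l,j}=\rho^Lf(\omega^je_l)$.
By property (ii), all these numbers are at most one.
By \eqref{eq:rho} and Bernoulli's inequality,
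\[
  \frac{1}{p-2}\sum_la_{l,j_l}\geq\rho^{2L}\geq1-\frac{1}{pm^2}.
\]
Consequently, $a_{l,j_l}>1-1/m^2$ for every $l$.

For given $f$ and $l$, at most $d_m$ indices $j\in\N{1}{m}$ satisfy $a_{l,j}>1-1/m^2$.
For $m=2$ this holds because $a_{l,1}=-a_{l,2}$.
For $m\geq3$, the numbers $a_{l,j}$ are the values of a linear functional at the vertices of a regular $m$-gon.
The largest is $\alpha\cos\varphi\leq1$, for some $\alpha\geq0$ and $\varphi\in[0,\pi/m]$.
The third largest is
\[
  \alpha\cos(\varphi+2\pi/m)\leq\alpha\cos\varphi\,\cos(2\pi/m)\leq\max\{0,\cos(2\pi/m)\}\leq1-1/m^2.
\]
Thus at most $d_m^{p-2}$ tuples are assigned to each $f$, and $r(Y)\geq(m/d_m)^{p-2}$.

Finally, $Y(S)$ is a projection of a section $\hat S$ of $S$, where $r(\hat S)\leq r(S)$ and $\dim\hat S=\dim Y+d_M$.
Distinct facets of $Y(S)$ have distinct preimages in $\hat S$.
Each preimage is a proper face of codimension at most $d_M+1$, and so is an intersection of at most $d_M+1$ facets.
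Hence $r(Y)\leq r(S)^{d_M+1}$.
\qed

\paragraph*{Proof of Lemma~\ref{lem:K}.}
First let $D=2k\geq4$, and put $p_1=\lceil k/2\rceil$ and $p_2=\lfloor k/2\rfloor$.
Note that $3p_i\leq D$.
We construct a pointed polyhedral cone $\mathcal{C}\subset\R^D$ with $O(m)$ extreme rays and facets, and a point $w\in\inter\mathcal{C}$, such that $\mathcal{C}\cap(w-\mathcal{C})$ has at least $m^k$ vertices other than $0$ and $w$.
Implicit constants depend only on $D$.

\emph{Step 1: a building block.}
Let $p\in\{p_1,p_2\}$.
Use coordinates $(\alpha,v)\in\R^p\times\R^{D-p}$, and write $\nu=\sum_iv_i$.
For $\varepsilon>0$, define
\[
  \chi(a,a')=\varepsilon\sum_{j=1}^m|a-(1+j\varepsilon)a'|.
\]
On the nonnegative quadrant, $\chi$ is the maximum of $m+1$ linear functions, with breaks on the rays $a=(1+j\varepsilon)a'$.
We take $\varepsilon$ so small that $\chi(a,a')\leq(a+a')/4$ there.
Let
\[
  \mathcal{Q}_p=\{(\alpha,v)\mid v\geq0,\ \chi(v_{2l-1},v_{2l})\leq\alpha_l\leq\nu\ \text{for all }l\in\N{1}{p}\}.
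\]
This cone has $O(m)$ facets.
The breaks subdivide the orthant $\{v\geq0\}$ into simplicial cones, which together use $pm+D-p$ generators.
On each of them, both bounds on every $\alpha_l$ are linear.
Writing $\alpha_l$ as a convex combination of its two bounds shows that $\mathcal{Q}_p$ is generated by the points in which $v$ is one of these generators and each $\alpha_l$ equals one of its bounds.
So $\mathcal{Q}_p$ has at most $2^p(pm+D)$ extreme rays.

Let $\xi_1,\dots,\xi_{D-1}$ denote the functionals $\nu-\alpha_1,\dots,\nu-\alpha_p,v_2,\dots,v_{D-p}$, and put $\xi_0=\sum_{i\geq1}\xi_i-\nu/2$.
Together they are linear coordinates on $\R^D$.
Let $\mathcal{O}_p$ be the nonnegative orthant in these coordinates, and define
\[
  \mathcal{C}_p=\mathcal{Q}_p\cap\{\xi_0\geq0\}\subseteq\mathcal{O}_p.
\]
On the facet $\mathcal{O}_p\cap\{\xi_0=0\}$ we have $\alpha_l\geq\nu/2$ and $v_1\geq\nu/2\geq0$.
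This entire facet is therefore contained in $\mathcal{C}_p$.
Every extreme ray of $\mathcal{C}_p$ is extreme in $\mathcal{Q}_p$ or is one of the $D-1$ extreme rays of this facet.
Hence $\mathcal{C}_p$ has $O(m)$ extreme rays and facets.

For $J\in\N{1}{m}^p$, define the subspace
\[
  E_{p,J}=\{v_{2l-1}=(1+j_l\varepsilon)v_{2l},\ \ \alpha_l=\chi(1+j_l\varepsilon,1)\,v_{2l}\ \text{ for all }l\in\N{1}{p}\}.
\]
It has codimension $2p$.
As $\varepsilon\to0$, it tends to $E_p=\{\alpha=0,\ v_{2l-1}=v_{2l}\text{ for all }l\in\N{1}{p}\}$.
The point $o_p=(0,\one)\in E_p$ lies in the open set
\[
  \mathcal{U}_p=\{v>0,\ \xi_0>0,\ \alpha_l<\nu\text{ for all }l\},
\]
which does not depend on $\varepsilon$.
The sets $E_{p,J}\cap\mathcal{U}_p$ are contained in $\mathcal{C}_p$, and they are disjoint for distinct $J$.
At a point of $E_{p,J}\cap\mathcal{U}_p$, two linear lower bounds on each $\alpha_l$ are active, and these equalities define $E_{p,J}$.
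Thus
\begin{equation}\label{eq:face}
  x\in E_{p,J}\cap\mathcal{U}_p\ \text{ and }\ x\pm x'\in\mathcal{C}_p\quad\Longrightarrow\quad x'\in E_{p,J}.
\end{equation}

\emph{Step 2: gluing two blocks.}
Take a $(D-1)$-dimensional cross-polytope in a hyperplane of $\R^D$ that misses the origin.
Let $\sigma_1,\sigma_2$ be two opposite facets, and choose a point $a_i$ slightly beyond the center of $\sigma_i$.
Let $\mathcal{X}$ be the cone over the cross-polytope.
Let $H_i$ be the linear map that sends the $\xi_1,\dots,\xi_{D-1}$ coordinate vectors of $\mathcal{O}_{p_i}$ to the vertices of $\sigma_i$, and the $\xi_0$ coordinate vector to $a_i$.
The union
\[
  \hat{\mathcal{C}}=\mathcal{X}\cup H_1\mathcal{O}_{p_1}\cup H_2\mathcal{O}_{p_2}
\]
is the cone over a twice stacked cross-polytope, so it is convex and pointed.
Its part on or beyond the hyperplane spanned by $\sigma_i$ is $H_i\mathcal{O}_{p_i}$.

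All polytopes involved are simplicial, so these properties survive small perturbations of the $2D$ generating vectors.
Since $\sigma_1$ and $\sigma_2$ have no vertex in common, the pair $(H_1,H_2)$ can thereby be varied over an open set.
The dimensions of $E_{p_1}$ and $E_{p_2}$ add up to $D$, so a generic choice, independent of $\varepsilon$, gives the direct sum
\begin{equation}\label{eq:transversal}
  H_1E_{p_1}\oplus H_2E_{p_2}=\R^D.
\end{equation}

Define $\mathcal{C}=\mathcal{X}\cup H_1\mathcal{C}_{p_1}\cup H_2\mathcal{C}_{p_2}$.
To see that it is convex, take a segment with endpoints in $\mathcal{C}$.
It lies in $\hat{\mathcal{C}}$.
Each end of its part in $H_i\mathcal{O}_{p_i}$ is an original endpoint or lies in $\cone\sigma_i$, and in both cases belongs to $H_i\mathcal{C}_{p_i}$.
That part therefore lies in $H_i\mathcal{C}_{p_i}$, and the rest of the segment lies in $\mathcal{X}$.
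Every extreme ray and every facet hyperplane of $\mathcal{C}$ comes from one of its three pieces, so there are $O(m)$ of each.

\emph{Step 3: counting vertices.}
Put $w=H_1o_{p_1}+H_2o_{p_2}$.
By \eqref{eq:transversal} and continuity, the following holds for small $\varepsilon$ and for all $m^k$ pairs $(J_1,J_2)$.
The subspaces $H_1E_{p_1,J_1}$ and $H_2E_{p_2,J_2}$ are complementary, and
\[
  w=g_1+g_2\qquad\text{with}\quad g_i\in H_i(E_{p_i,J_i}\cap\mathcal{U}_{p_i})\subset\mathcal{C}.
\]
The sum of these two relatively open sets is open, so $w\in\inter\mathcal{C}$.
The point $g_1$ lies in $\mathcal{C}\cap(w-\mathcal{C})$ and differs from $0$ and $w$.
If $g_1\pm g\in\mathcal{C}\cap(w-\mathcal{C})$ for a small vector $g$, then $g_i\pm g\in\mathcal{C}$ for $i=1,2$.
Near $g_i$, the cone $\mathcal{C}$ coincides with $H_i\mathcal{C}_{p_i}$.
By \eqref{eq:face}, $g$ lies in both complementary subspaces, so $g=0$.
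Hence $g_1$ is a vertex.
It determines $J_1$ and, through $g_2=w-g_1$, also $J_2$.
We have found $m^k$ distinct vertices.

Now regard the elements of $\mathcal{C}$ as linear functionals, and let
\[
  K=\{y\mid w(y)=1,\ g(y)\geq0\text{ for all }g\in\mathcal{C}\}.
\]
By cone duality, $K$ is a $(D-1)$-dimensional polytope with $O(m)$ vertices and facets.
Moreover, $|f|\leq1$ on $K$ if and only if $w\pm f\in\mathcal{C}$.
So $g\mapsto2g-w$ maps $\mathcal{C}\cap(w-\mathcal{C})$ onto $I(K)$, and $|\mathcal{F}(K)|\geq m^k$.

\emph{Step 4: odd $D$.}
For $D=3$, let $K$ be a regular $2m$-gon.
Then $\conv\{K\cup-K\}$ is a prism, and $|\mathcal{F}(K)|=2m$.
For odd $D\geq5$, take $K\subset\R^{D-1}$ from the even case and form the pyramid $K'=\conv\{(K\times\{0\})\cup\{e_D\}\}$, with functional $w+y_D$.
This adds one vertex and one facet.
Since $I(K')=I(K)\times[-1,1]$, we have $|\mathcal{F}(K')|\geq|\mathcal{F}(K)|$.
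\qed

\paragraph*{Proof of Lemma~\ref{lem:pair}.}
We have $\tau B\in\inter G$ for all sufficiently small $\tau>0$.
Fix such a $\tau$.
Since $\Theta$ is bounded, there is $\delta\in(0,\tau)$ such that
\[
  x_\theta:=\tau B-\frac{\rho\delta}{1-\rho}\,\theta B\in\inter G\qquad\text{for all }\theta\in\Theta.
\]
The translate $G'=G-\delta B$ is a PC-polytope.
Put $\bar u=(1-\rho)\tau-\delta$.
For $x\in G$,
\[
  \rho\theta(x-\delta B)+B\bar u=\rho\,\theta x+(1-\rho)x_\theta-\delta B\in\inter G'.
\]
By compactness, $\rho\theta G'+B\bar u\subseteq\mu G'$ for some $\mu\in(0,1)$ and all $\theta\in\Theta$.
In \eqref{eq:sys2}, the input $-\bar u$ therefore steers $G'$ into $-\mu G'$, and the input $\mu\bar u$ steers $-\mu G'$ into $\mu^2G'$.
\qed

\paragraph*{Proof of Proposition~\ref{prop:forced}.}
For $f\in\mathcal{F}(K)$, let $V_f^\pm$ be the set of vertices of $K$ at which $f=\pm1$.
Since $f$ is a vertex of $I(K)$, the set $V_f^+\cup V_f^-$ spans $\R^D$.
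Both parts are nonempty, because $f\neq\pm w$.

\emph{Step 1: test functionals and pinned pairs.}
Call $g$ a \emph{test functional} if $g=g_+-g_-$ for linear functionals that satisfy $g_\pm\geq0$ and $g_++g_-\leq1$ on $G$.
Since $0\in G$,
\begin{equation}\label{eq:modes}
  \bigl(x\mapsto g_+(x)\,v+g_-(x)\,v'\bigr)\in\Theta\qquad\text{for all }v,v'\in G.
\end{equation}
The test functionals form a convex, symmetric set.
It contains $f+\ell_j$ for every $f\in I(K)$, as is seen from $g_+=(w+f)/2+\ell_j$ and $g_-=(w-f)/2$.
By symmetry it also contains $f-\ell_j$.
As $m\geq2$, the test functionals span the dual of $\R^n$.

Call a pair $(v,v')\in G\times G$ \emph{pinned} if there are test functionals $g,g'$ with
\[
  g(v)=g'(v)=1,\qquad g(v')=g'(v')=-1,\qquad g(B)>0>g'(B).
\]
Then $(v',v)$ is pinned as well, by $-g'$ and $-g$.
For every $f\in\mathcal{F}(K)$,
\begin{equation}\label{eq:pinned}
  (v,v')\text{ is pinned whenever }v\in V_f^+\cup\{s_0,\dots,s_m\}\text{ and }v'\in V_f^-.
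\end{equation}
For $v\in V_f^+$, take $g=f+\ell_1$ and $g'=f-\ell_1$.
For $v\in\{s_{j-1},s_j\}$, take $g=f+\ell_j$ and $g'=-w+\ell_j$.
In both cases the signs at $B$ follow from \eqref{eq:between}, $|f(b)|\leq\gamma$ and $w(b)=1$.

Fix one pinned pair $(v_+,v_-)$.
A convex combination of its two functionals is a test functional $\phi=\phi_+-\phi_-$ with $\phi(v_\pm)=\pm1$ and $\phi(B)=0$.

\emph{Step 2: a limit set.}
Suppose that the proposition fails.
Then there are $\rho_\nu\uparrow1$ and corresponding controlled invariant PC-polytopes $S^\nu$ with fewer than $m|\mathcal{F}(K)|$ facets.
Drop the state and input constraints, and scale so that $\max_{S^\nu}|\phi|=1$.

Let $g$ be a test functional, and let $\theta$ be the map \eqref{eq:modes} with $(v,v')=(v_+,v_-)$.
Then $\phi(-\rho_\nu\theta x+Bu)=-\rho_\nu g(x)$ for every $u$.
Invariance gives $|g|\leq1/\rho_\nu$ on $S^\nu$.
In particular, the sets $S^\nu$ are uniformly bounded, and a subsequence converges in the Hausdorff metric to a compact convex set $S$.
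The inputs that realize invariance are uniformly bounded too, because $B\neq0$.
Passing to the limit, we obtain:
\begin{enumerate}[(a)]
  \item $|g|\leq1$ on $S$ for every test functional $g$, and $\max_S|\phi|=1$;
  \item for all $x\in S$ and $\theta\in\Theta$, there is $u\in\R$ with $-\theta x+Bu\in S$.
\end{enumerate}
Replacing all sets by their negatives if necessary, we may assume that $\phi(x^0)=-1$ for some $x^0\in S$.

\emph{Step 3: points that $S$ must contain.}
Let $(v,v')$ be pinned by $g,g'$, and let $\alpha,\alpha'$ be real numbers with $\alpha+\alpha'=1$.
Both $g$ and $g'$ equal one at $\alpha v-\alpha'v'$, and they have opposite signs at $B$.
By (a),
\begin{equation}\label{eq:nocontrol}
  \alpha v-\alpha'v'+Bu\in S\quad\Longrightarrow\quad u=0.
\end{equation}
Take $\alpha=-\phi_+(x^0)$ and $\alpha'=\phi_-(x^0)$, whose sum is $-\phi(x^0)=1$.
Apply (b) to $x^0$ and to the map $\theta=\phi_+(\cdot)v+\phi_-(\cdot)v'$.
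By \eqref{eq:nocontrol}, we get $\alpha v-\alpha'v'\in S$.
The reversed pair gives $\alpha v'-\alpha'v\in S$ in the same way.
Apply (b) to this second point with $\theta=I$, and use \eqref{eq:nocontrol} with $\alpha$ and $\alpha'$ exchanged.
This gives $\alpha'v-\alpha v'\in S$.
Averaging it with the first point, we conclude that
\begin{equation}\label{eq:half}
  \tfrac12(v-v')\in S\qquad\text{for every pinned pair }(v,v').
\end{equation}

\emph{Step 4: the limit is full-dimensional.}
Fix $f\in\mathcal{F}(K)$, and consider the differences $v-v'$ of the pairs in \eqref{eq:pinned}.
Those with $v\in V_f^+$ span $\ker w\subset\R^D$, since $V_f^+\cup V_f^-$ affinely spans $\{w=1\}$.
The span of the others contains all $s_j-s_{j-1}$, which span $\R^2$, and it contains a vector $s_0-v'$ on which $w\neq0$.
So the differences span $\R^n$.
By \eqref{eq:half}, applied to each pair and its reverse, $0\in\inter S$.

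It follows that the polars $(S^\nu)^\circ$ converge to $S^\circ$.
Hence $S^\circ$ is a polytope with fewer than $m|\mathcal{F}(K)|$ vertices.

\emph{Step 5: counting.}
Fix $f\in\mathcal{F}(K)$ and $j\in\N{1}{m}$.
By (a), the functional $g=f+\ell_j$ belongs to $S^\circ$.
It equals one at the points
\[
  \tfrac12(v-v')\in S,\qquad v\in V_f^+\cup\{s_{j-1},s_j\},\quad v'\in V_f^-.
\]
Write $g$ as a convex combination, with positive weights, of vertices $\tilde g$ of $S^\circ$.
Each $\tilde g$ also equals one at these points.
Thus $\tilde g-g$ takes a single value $\kappa$ on $V_f^+\cup V_f^-\cup\{s_{j-1},s_j\}$.
This set spans $\R^n$, and $w+\ell_j$ equals one on it.
Therefore
\[
  \tilde g=(f+\kappa w)+(1+\kappa)\ell_j.
\]
The weighted mean of the numbers $\kappa$ is zero, so at least one of these vertices has $\kappa\geq0$.

The restriction of that vertex to $\R^2$ is a positive multiple of $\ell_j$, which determines $j$ and $\kappa$.
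Its restriction to $\R^D$ then determines $f$.
Distinct pairs $(f,j)$ thus give distinct vertices of $S^\circ$.
There are $m|\mathcal{F}(K)|$ such pairs, contradicting Step~4.
\qed

\paragraph*{Proof of Theorem~\ref{thm:sharp}.}
The upper bound is Proposition~\ref{prop:upper}(i).
For the lower bound, let $D=n-2\geq3$ and $m=\lfloor(r-2)/(c_D+1)\rfloor$, which is at least two for large $r$.
Take $K$ from Lemma~\ref{lem:K}, and form the system \eqref{eq:sys2} with $\rho\in(\rho_0,1)$.
By Lemma~\ref{lem:pair}, it has a contractive sequence of period two whose members have at most $c_Dm+m+2\leq r$ vertices and facets.
By Proposition~\ref{prop:forced}, every controlled invariant PC-polytope has at least
\[
  m\cdot m^{\lfloor D/2\rfloor}=m^{\lfloor n/2\rfloor}\geq a_nr^{\lfloor n/2\rfloor}
\]
facets.
\qed

% ======================================================================
\end{document}
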